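# Degenerate Extremals Persist on an Open Set of State Constrained Control-Affine Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Vinter showed by an example that, when state constraints are present, their first-order minimax condition can exclude a process that satisfies the minimum principle. Such a process is necessarily degenerate, meaning that it has multipliers with zero cost component. The degeneracy in their example disappears if the constraint is shifted by any amount. In smooth nonlinear programming, degeneracy can always be removed by a small change of the data. We prove that this is not so in optimal control. We construct a bilinear problem with six states, controls in a simplex with five vertices, and five linear state constraints. Every control-affine problem with the same control set and $C^1$-close data has a degenerate admissible process, with both endpoints interior to the state constraint set, which the first-order minimax condition excludes. In each of these problems the set of admissible trajectories has infinitely many connected components, and every continuous cost has infinitely many strong local minimizers. The cause is a persistent failure of the Morse–Sard property: on a $C^1$-open set of control-affine problems with four state constraints satisfying an inward pointing condition, the costs of normal extremals fill an interval.

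**Keywords** Optimal control · Minimum principle · State constraints · Degeneracy · Genericity

**Mathematics Subject Classification** 49K15 · 49K40 · 58K05

## 1 Introduction

A necessary condition is useful, in theory or as the stopping test of an algorithm, to the extent that few non-minimizing processes satisfy it. The least informative solutions of the state constrained minimum principle are those with zero cost multiplier, since they satisfy the principle whatever the cost may be. We call such processes degenerate.

Mayne and Vinter [11] compared the minimum principle with two conditions drawn from the convergence analysis of algorithms [13, 14]. The integrated first-order minimax condition proved to be equivalent to it. The pointwise first-order minimax condition proved to be independent of it when state constraints are present. In their Example Two, a trajectory is forced to touch the constraint boundary at an intermediate time. A multiplier concentrated at that time satisfies the minimum principle however badly the control is chosen afterwards, whereas the minimax condition detects the bad choice. Both endpoints are interior to the constraint set, so this is not the endpoint degeneracy treated by Arutyunov and Aseev [1].

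The example rests on an exact coincidence. If its constraint $x_1\le 0$ is replaced by $x_1\le c$, no process is admissible when $c<0$ and none is degenerate when $c>0$. The significance of the gap between the two conditions therefore depends on the following question. *Can degeneracy always be removed by an arbitrarily small change of the data?*

Experience elsewhere suggests that it can. In smooth nonlinear programming, Sard's theorem gives a constraint qualification at all feasible points for almost all constraint levels (Spingarn and Rockafellar [15]). The Mangasarian–Fromovitz condition is generic in semi-infinite programming (Jongen, Twilt and Weber [6]). In semialgebraic programming it fails for only finitely many common shifts of the constraints (Bolte, Hochart and Pauwels [2]). Generic regularity results are also available for control problems with a smooth Hamiltonian and no state constraints [4].

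We show that the answer is nevertheless negative. Among control-affine problems with six states, five control vertices and five state constraints, there is a $C^1$-open set in which every problem has a degenerate process excluded by the minimax condition. The set is centred on a bilinear problem with linear constraints. Throughout it, the admissible trajectories form infinitely many connected components. On a dense subset, the minimum principle holds at all admissible processes near a non-minimizing one. These facts derive from a failure of the Morse–Sard property which no small perturbation within the class can repair.

That critical values can fill an interval in infinite dimensions goes back to Kupka [7]; see [9] for a recent quantitative study. Lerario, Rizzi and Tiberio [10] and Wang and Zelenko [16] have produced this behaviour in the endpoint maps of driftless systems, disproving the smooth sub-Riemannian Sard conjecture. Those results concern specially constructed smooth systems without state constraints. To refute genericity one needs an open set of examples. We take from [7] the idea of summing infinitely many binary choices. From the work of Newhouse [12] and of Bonatti and Díaz [3] on dynamical systems we take the idea that a strict overlap at every scale survives perturbation. Structurally stable chattering, including chaotic chattering, is known from [8, 17]. We know of no earlier proof that degeneracy due to inequality state constraints, or an interval of extremal costs, can persist in the present sense.

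## 2 Problem Formulation

We consider the problem

$$
(S)\quad\begin{cases}
\text{Minimize } g_0(x(1)) \text{ subject to}\\
\dot x(t)=f(x(t),u(t)),\quad u(t)\in\Omega,\quad \text{a.e. } t\in[0,1],\\
h_k(x(t))\le 0 \quad\text{for } t\in[0,1],\ k=1,\dots,N_s,\\
x(0)=x_0,
\end{cases}
$$

under the following hypotheses.

- (H1): The functions $g_0,h_k:R^n\to R$ are of class $C^1$, and $\Omega=\{u\in R^E: u_e\ge0,\ \sum_e u_e=1\}$ for a finite set $E$.
- (H2): $f(x,u)=\sum_{e\in E}u_ef_e(x)$, where the $f_e$ are $C^1$ vector fields of at most linear growth.

Thus (S) is the relaxation of a problem with finitely many control values. A *process* $(x,u)$ consists of a measurable control with values in $\Omega$ and its trajectory from $x_0$. It is *admissible* if the state constraints hold. A *strong local minimizer* minimizes among competitors whose trajectories are uniformly close to its own.

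Given a process $(\bar x,\bar u)$, let $S(t,s)$ be the transition matrix of $\nabla_xf(\bar x(t),\bar u(t))$, and put

$$
\Delta f(t,u):=f(\bar x(t),u)-f(\bar x(t),\bar u(t)),\qquad A_k(\bar x):=\{t:h_k(\bar x(t))=0\}.
$$

An admissible process satisfies the *minimum principle* if there are $\lambda_0\ge0$ and finite nonnegative measures $\nu_k$ supported in $A_k(\bar x)$, not all zero, such that

$$
\Delta f(t,u)\cdot p(t)\ge0\quad\text{for all } u\in\Omega,\ \text{a.e. } t, \tag{1}
$$

where

$$
p(t):=\lambda_0S^T(1,t)\nabla g_0(\bar x(1))+\sum_k\int_{[t,1]}S^T(s,t)\nabla h_k(\bar x(s))\,d\nu_k(s).
$$

The process is a *normal extremal* if we can take $\lambda_0=1$. It is *degenerate* if we can take $\lambda_0=0$.

It satisfies the *first-order minimax condition* if, for a.e. $t$ and all $u\in\Omega$, at least one of the numbers

$$
\Delta f(t,u)\cdot S^T(1,t)\nabla g_0(\bar x(1)),\qquad \Delta f(t,u)\cdot S^T(s,t)\nabla h_k(\bar x(s)) \tag{2}
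$$

is nonnegative, where $1\le k\le N_s$ and $s\in A_k(\bar x)\cap[t,1]$.

Both conditions are necessary for optimality [11, Thms. 7.1 and 7.3]. A normal extremal satisfies the minimax condition, since (1) would fail if all the numbers (2) were negative. A process that satisfies the minimum principle but not the minimax condition is therefore degenerate.

## 3 Analytical Tools

1. *Compactness.* We say that processes converge if their trajectories converge uniformly and their controls converge weakly\* in $L^\infty$. Under (H1)–(H2), every sequence of processes has a subsequence converging to a process.

2. *Variations.* For a control function $u$, let $\eta_u$ solve

$$
\dot\eta=\nabla_xf(\bar x,\bar u)\eta+f(\bar x,u)-f(\bar x,\bar u),\qquad \eta(0)=0. \tag{3}
$$

The trajectory of the control $\bar u+\sigma(u-\bar u)$ is $\bar x+\sigma\eta_u+o(\sigma)$, uniformly in $t$. By Fubini's theorem, (1) is equivalent to

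$$
\lambda_0\nabla g_0(\bar x(1))\cdot\eta_u(1)+\sum_k\int\nabla h_k(\bar x)\cdot\eta_u\,d\nu_k\ge0\quad\text{for all control functions }u. \tag{4}
$$

3. *Limits of Local Minimizers.* Let $\mathcal F$ be the set of processes that satisfy the state constraints with $k<N_s$. For a nonempty compact set $T\subset[0,1]$, define

$$
G(x):=\max_{t\in T}h_{N_s}(x(t)).
$$

**Proposition 3.1** *Let $(\bar x,\bar u)$ be a limit of strong local minimizers of $G$ over $\mathcal F$. Put $Z_k:=A_k(\bar x)$ for $k<N_s$, and $Z_{N_s}:=\{t\in T:h_{N_s}(\bar x(t))=G(\bar x)\}$. Then (4) holds with $\lambda_0=0$ for some nonnegative measures $\nu_k$ supported in $Z_k$, not all zero.*

**Proof** Suppose that some control function $u$ satisfies

$$
\nabla h_k(\bar x(t))\cdot\eta_u(t)<0\quad\text{for all } k \text{ and all } t\in Z_k. \tag{5}
$$

Let $(x_i,u_i)$ be the local minimizers, and let $\eta^i$ and $Z^i_k$ be the corresponding objects along $(x_i,u_i)$, for the same $u$. The $\eta^i$ are uniformly Lipschitz. Since (3) is affine in the nominal control, each of their uniform limit points solves (3). Hence $\eta^i\to\eta_u$. Moreover, limits of points of $Z_k^i$ lie in $Z_k$. So (5) holds along $(x_i,u_i)$ for large $i$. For small $\sigma>0$, the control $u_i+\sigma(u-u_i)$ then gives a process in $\mathcal F$ with a smaller value of $G$. This contradicts local minimality.

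The left sides of (5), as $u$ varies, thus form a convex set of continuous functions on the disjoint union of the $Z_k$ which misses the open cone of strictly negative functions. The separation and Riesz representation theorems provide the measures. $\square$

## 4 An Open Set of Degenerate Problems

Consider four buffers, numbered 1 to 4, joined by the directed edges

$$
E:=\{12,\ 23,\ 31,\ 24,\ 41\}.
$$

Fix the constants

$$
a:=1-10^{-5},\qquad b:=a^{100},\qquad Q:=\frac{300}{1-b^2},\qquad r_*:=10^{-8}.
$$

Then $9.9\times10^{-4}<1-b<10^{-3}$ and $Q>1.5\times10^5$.

Assign gains $\rho_{23}=a$ and $\rho_{24}=1/a$, and $\rho_e=1$ on the other edges. Let $\mathbf 1_1,\dots,\mathbf 1_4$ be the standard basis of $R^4$. For $e=jk$ and $y\in R^4$, define

$$
v_e:=\rho_e\mathbf 1_k-\mathbf 1_j,\qquad m(y):=y_1+y_2+y_3+y_4,\qquad \pi_e(y):=m(y)-y_j-y_k.
$$

The velocity $v_e$ transfers material along $e$, and $\pi_e$ is the mass left waiting in the other two buffers. For a parameter $\varepsilon>0$, put

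$$
v(u):=\sum_eu_ev_e,\qquad \ell_e:=\pi_e+\varepsilon m,\qquad \ell(u,y):=\sum_eu_e\ell_e(y),\qquad q:=\varepsilon Qr_*^2.
$$

The *reference problem* has state $x=(\xi,z)\in R^4\times R^2$:

$$
(S^*)\quad\begin{cases}
\text{Minimize } \xi_1(1)\text{ subject to}\\
\dot\xi=v(u),\quad \dot z_1=z_2+\ell(u,\xi),\quad \dot z_2=-1,\quad u\in\Omega,\\
h_k^*(x):=-\xi_k\le0\ \ (k=1,\dots,4),\qquad h_5^*(x):=z_1+m(\xi)\le0,\\
\xi(0)=r_*(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon),\qquad z(0)=(-\tfrac18-2q,\ \tfrac12).
\end{cases}
$$

Consider a problem (S) satisfying (H1)–(H2), with $n=6$, $N_s=5$ and this set $E$. We call it *$\delta$-close* to $(S^*)$ if the initial states differ by less than $\delta$, and each of $f_e$, $h_k$, $g_0$ differs from its counterpart by less than $\delta$ in the $C^1$ norm on $\{|x|\le10\}$.

**Theorem 4.1** (Persistent Degeneracy) *There exist $\varepsilon,\delta>0$ such that every problem (S) that is $\delta$-close to $(S^*)$ has the following properties.*

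(a): *There is a degenerate admissible process $(\bar x,\bar u)$, with no constraint active at $t=0$ or $t=1$, that violates the first-order minimax condition. Every admissible process that agrees with it on $[0,\frac34]$ is also degenerate.*

(b): *The set of admissible trajectories, with the uniform norm, has infinitely many disjoint nonempty subsets that are compact and relatively open. It therefore has infinitely many connected components, and every continuous cost has infinitely many strong local minimizers on it.*

(c): *There are numbers $c$ arbitrarily close to $0$ with the following property. When $h_5\le0$ is replaced by $h_5\le c$, some admissible process violates the first-order minimax condition, while it and all admissible processes with uniformly close trajectories are degenerate.*

Let (M) denote the problem obtained from (S) by deleting the fifth constraint and taking $h_5(x(1))$ as the cost.

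**Theorem 4.2** (Persistent Failure of the Morse–Sard Property) *The numbers $\varepsilon,\delta$ can be chosen so that, in addition, the following hold for (M) whenever (S) is $\delta$-close to $(S^*)$.*

(a): *There is $u^+\in\Omega$ with $\nabla h_k(x)\cdot f(x,u^+)<0$ for $k\le4$ and $|x|\le10$. No admissible process is degenerate.*

(b): *Every number in $[-\frac18-\frac q2,\,-\frac18+\frac q2]$ is the cost of a normal extremal, and is a limit of costs of strong local minimizers.*

**Comments.**

1. Within this class, the problems without degenerate processes are not dense in the $C^k$ topology for any $1\le k\le\infty$. Neither are the problems for which the minimum principle implies the minimax condition, nor those with finitely many local minimizers.

2. The mechanism is as follows. The waiting penalty $\pi_e$ vanishes if all the mass travels together, each buffer being emptied into the next. At buffer 2 there is a choice between a loop that loses mass and one that gains it. Infinitely many such choices can be made in finite time as the mass tends to zero. The term $\varepsilon m$ then contributes, roughly, a multiple of $\sum_i d_ib^{2i}$ with arbitrary digits $d_i\in\{1,3\}$, and such sums fill an interval. The proof must show that a perturbation of fixed size leaves this structure intact at all scales.

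## 5 Perturbation Estimates

From now on (S) is $\delta$-close to $(S^*)$ and $\varepsilon\le10^{-3}$. Constants denoted by $C$, or implicit in $O(\cdot)$, are absolute. The value of $\varepsilon$ is fixed by Lemma 6.2, whose proof uses only (6) from this section. The number $\delta$ is then taken sufficiently small in terms of $\varepsilon$.

Trajectories of $(S^*)$ remain in $\{|x|\le5\}$. By Gronwall's inequality, those of (S) are within $O(\delta)$ of the reference trajectories with the same control. Define the slack vector

$$
y(x):=-(h_1,\dots,h_4)(x),
$$

and write $y(t)$ for $y(x(t))$. Then $\mathcal F$ is the set of processes with $y(t)\ge0$ for all $t$. Along any process,

$$
\dot y=\sum_eu_ew_e(x)=v(u)+O(\delta), \tag{6}
$$

where the functions $w_e:=(\nabla y)f_e=v_e+O(\delta)$ are continuous.

Since $a\ne1$, the solutions in $R^E$ of $v(u)=0$ are the multiples of

$$
u^0=(u^0_{12},u^0_{23},u^0_{31},u^0_{24},u^0_{41}):=\frac{(1+a,\,1,\,a,\,a,\,1)}{3+3a}\in\Omega.
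$$

Hence the five vectors $(1,v_e)$ form a basis of $R^5$. All components of $u^0$ exceed $1/7$, so $0$ is interior to $v(\Omega)$. Fix $u^+\in\Omega$ with $v(u^+)=\theta(1,1,1,1)$ and $\theta>0$. For small $\delta$, this control satisfies the inequality in Theorem 4.2(a). In particular, $\mathcal F$ is nonempty.

By (6), $m(y(t))\le2\times10^{-5}$ on $\mathcal F$. Comparison with the reference trajectory gives

$$
h_5(x(t))=-2q-\tfrac12(t-\tfrac12)^2+\int_0^t\ell(u,y)\,ds+m(y(t))+O(\delta). \tag{7}
$$

Consequently, on $\mathcal F$,

$$
h_5(x(t))<-0.03\quad\text{whenever } |t-\tfrac12|\ge\tfrac14. \tag{8}
$$

In the definition of $G$ we take either $T=[\frac14,\frac34]$ or $T=\{1\}$. In the first case, the admissible processes for (S) are the members of $\mathcal F$ with $G\le0$. In the second, (M) is the problem of minimizing $G$ over $\mathcal F$. We treat the two cases together.

**Lemma 5.1** *For $(\bar x,\bar u)\in\mathcal F$, $k\le4$ and $t\in A_k(\bar x)$, we have $\nabla h_k(\bar x(t))\cdot\eta_{u^0}(t)<0$.*

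**Proof** By (3) and (6), the $\xi$-component of $\eta_{u^0}$ has derivative $-v(\bar u)+O(\delta)=-\dot{\bar y}+O(\delta)$. Therefore

$$
\nabla h_k(\bar x(t))\cdot\eta_{u^0}(t)=\bar y_k(t)-\bar y_k(0)+O(\delta)\le-\varepsilon r_*+O(\delta)<0.\qquad\square
$$

For $(x,u)\in\mathcal F$ and $t\le\frac14$, put

$$
J(t):=\int_t^{1/4}\ell(u(s),y(s))\,ds.
$$

Primes will indicate quantities belonging to a second process.

The additive error in (7) is too large to compare processes that differ only at very small scales. The next proposition replaces it by a relative error. It depends on there being exactly one more vector field than there are buffers.

**Proposition 5.2** *Let $(x,u),(x',u')\in\mathcal F$ agree on $[0,t]$, where $t\le\frac14$, and suppose that $y'=0$ on $[\frac14,1]$. Then*

$$
G(x')\le G(x)-0.99\,J(t)+1.01\,J'(t).
$$

**Proof** Write $f_e=(f_e^\xi,f_e^z)$. The vectors $(1,f^\xi_e(x))$ are $C^1$-close to a constant basis of $R^5$. There are therefore unique $\phi(x)\in R^2$ and $\Phi(x)\in R^{2\times4}$ such that

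$$
f_e^z(x)-\big(z_2+\ell_e(y(x)),\,-1\big)=\phi(x)+\Phi(x)f_e^\xi(x)\quad\text{for all } e\in E.
$$

The left sides have $C^1$ norm $O(\delta)$, and hence so have $\phi$ and $\Phi$. Along every process,

$$
\dot z=\big(z_2+\ell(u,y),\,-1\big)+\phi(x)+\Phi(x)\dot\xi.
$$

Write $\ell$ and $\ell'$ for $\ell(u,y)$ and $\ell(u',y')$, and define

$$
D:=z-z'-\Phi(x')(\xi-\xi').
$$

Then $D(t)=0$, and

$$
\begin{aligned}
\dot D&=(z_2-z_2'+\ell-\ell',\,0)+\phi(x)-\phi(x')+\big(\Phi(x)-\Phi(x')\big)\dot\xi-\Big(\frac{d}{ds}\Phi(x')\Big)(\xi-\xi')\\
&=(D_2+\ell-\ell',\,0)+O(\delta|x-x'|).
\end{aligned} \tag{9}
$$

Since $(y-y',D)=x-x'+O(\delta|x-x'|)$ and $y,y'\ge0$, we also have

$$
|x-x'|\le C\big(|D|+m(y)+m(y')\big)\le C\big(|D|+\varepsilon^{-1}(\ell+\ell')\big). \tag{10}
$$

Fix $s\in T$ and put $P:=\int_t^s(\ell+\ell')$. For $\delta\le\varepsilon$, relations (9), (10) and Gronwall's inequality give $|D|\le CP$ on $[t,s]$. Hence $\int_t^s|x-x'|\le CP/\varepsilon$. Returning to (9), we find first that $D_2=O(\delta/\varepsilon)P$ on $[t,s]$, and then that

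$$
D_1(s)=\int_t^s(\ell-\ell')+O(\delta/\varepsilon)P.
$$

Since $y'(s)=0$, the first inequality in (10) gives

$$
\begin{aligned}
h_5(x(s))-h_5(x'(s))&=D_1(s)+m(y(s))+O(\delta)\big(|D(s)|+m(y(s))\big)\\
&\ge(1-C\delta/\varepsilon)\int_t^s\ell-(1+C\delta/\varepsilon)\int_t^s\ell'.
\end{aligned}
$$

The first integral is at least $J(t)$, and the second equals $J'(t)$. Choose $\delta$ so that $C\delta/\varepsilon\le0.01$, and maximize over $s\in T$. $\square$

## 6 Processes with a Prescribed Itinerary

Define two *loops* and two *blocks*, as sequences of consecutive edges, by

$$
\mathsf A:=(12,23,31),\qquad \mathsf B:=(12,24,41),\qquad \mathsf X:=\mathsf A^{100},\qquad \mathsf Y:=\mathsf A^{100}(\mathsf{BA})^{100}.
$$

The blocks have $N=300$ and $N=900$ edges respectively, and they share their first 100 loops. A *word* is a finite or infinite sequence of blocks.

A *clearing path* is a solution of $\dot\gamma=v(u)$ that runs through consecutive edges as follows. On the edge $e=jk$ it moves with velocity $v_e$ from $\mu\mathbf 1_j$ to $\rho_e\mu\mathbf 1_k$, which takes time $\mu$. Its first and last edges may be incomplete. Along such a path, $\ell=\varepsilon m$.

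A clearing path that starts at $\mu\mathbf 1_1$ and runs through either block ends at $b\mu\mathbf 1_1$, and its mass stays in $[b\mu,\mu]$. Each edge therefore takes a time in $[b\mu,\mu]$ and contributes an amount in $[b^2\mu^2,\mu^2]$ to $\int m$.

Define the closed cones

$$
C_e:=\{y\ge0:\pi_e(y)\le m(y)/10\}.
$$

We say that $y(\cdot)$ *follows* a finite or infinite sequence of edges $(e_1,e_2,\dots)$ from time $t$ if there are times $t=s_0\le s_1\le\dots\le\frac14$ such that $y(s)\in C_{e_j}$ for $s\in[s_{j-1},s_j]$. It does so *strictly* if $\pi_{e_j}(y)<m(y)/10$ on these closed intervals. For a finite sequence, it does so *on $[t,t']$* if the last of these times is $t'$.

**Lemma 6.1** (Splicing) *Let $(x,u)\in\mathcal F$ and $t\le\frac18$. Suppose that $y(t)\in C_{12}$ and $0<\mu:=m(y(t))\le10^{-7}$, and put $d:=\pi_{12}(y(t))$. Let $W$ be the part of an infinite word that starts with the edge 12 of one of the first 100 loops of a block. Put $\kappa=1$ if all later blocks are $\mathsf X$, and $\kappa=3$ otherwise.*

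*Then there is $(x',u')\in\mathcal F$, agreeing with $(x,u)$ on $[0,t]$, such that $y'$ follows $W$ from $t$, $y'=0$ on $[\frac14,1]$, and*

$$
J'(t)\le1.02\,(\mu d+\kappa\varepsilon Q\mu^2), \tag{11}
$$

$$
G(x')-G(x)\le0.99\,\big[\,1.05\,(\mu d+\kappa\varepsilon Q\mu^2)-J(t)\,\big]. \tag{12}
$$

**Proof** We first construct a solution of $\dot\gamma=v(\hat u)$ with $\gamma(0)=y(t)$. Empty buffers 3 and 4 along the edges 31 and 41. This takes time $d$, preserves the mass, keeps $\gamma$ in $C_{12}$, and contributes at most $(1+\varepsilon)\mu d$ to $\int\ell$. Then run along the clearing path for $W$, which reaches $0$ in finite time. Thereafter use $u^0$.

The mass never exceeds $\mu$. The rest of the current block contributes at most $900\varepsilon\mu^2\le0.01\varepsilon Q\mu^2$ to $\int\ell$. The later blocks contribute at most $\kappa\varepsilon Q\mu^2$. Thus

$$
\int\ell(\hat u,\gamma)\le1.01\,(\mu d+\kappa\varepsilon Q\mu^2).
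$$

The time taken to reach $0$ is at most $d+900\mu+900\mu/(1-b)<9.2\times10^5\mu$.

We now reproduce $\gamma$ in the perturbed system, at the slightly reduced speed $\beta:=1-\sqrt\delta$. Define a feedback $u'(s,x)$ by the linear equations

$$
\sum_eu'_e=1,\qquad \sum_eu'_ew_e(x)=\beta\,v\big(\hat u(\beta(s-t))\big).
$$

It is measurable in $s$ and continuous in $x$. It equals $\beta\hat u+(1-\beta)u^0+O(\delta)$, so its components are at least $\sqrt\delta/7-O(\delta)>0$. Carathéodory's existence theorem provides a process on $[t,1]$ that uses this feedback and starts from $x(t)$.

By (6), $y'(s)=\gamma(\beta(s-t))$. This vanishes for $s\ge t+10^6\mu$, and so on $[\frac14,1]$. Since $u'=\hat u+O(\sqrt\delta)$ and $\ell\ge\varepsilon m$,

$$
\ell(u',y')\le\big(1+O(\sqrt\delta/\varepsilon)\big)\,\ell(\hat u,\gamma).
$$

This gives (11) for small $\delta$. Proposition 5.2 then gives (12). $\square$

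Put $b_\pm:=b\pm(1-b)/100$. Then $0.998<b_-<b_+<1$.

**Lemma 6.2** (Passage Through a Block) *There is $\varepsilon_0\in(0,10^{-3}]$ such that the following holds when $\varepsilon,\delta\le\varepsilon_0$. Let $\mathsf Z$ be a block with $N$ edges, and let $W$ be a sequence of consecutive edges starting with 12. Let $(x,u)\in\mathcal F$, $t\le\frac18$ and $0<r:=m(y(t))\le10^{-7}$. Suppose that $y$ follows $\mathsf ZW$ from $t$, and that*

$$
y_1(t)\ge0.99\,r,\qquad J(t)\le4\varepsilon Qr^2. \tag{13}
$$

*Then there is $t'\in(t,t+901r]$ such that, with $r':=m(y(t'))$:*

(a): *$y$ follows $\mathsf Z$ strictly on $[t,t']$, $y$ follows $W$ from $t'$, and $y_1(t')\ge0.99\,r'$;*

(b): *$b_-r\le r'\le b_+r$, $\ m(y)\le1.01\,r$ on $[t,t']$, and $\int_t^{t'}m(y)\,ds\ge0.99\,Nr^2$;*

(c): *in the subdivision of $[t,t']$ given by (a), one of the first 100 intervals assigned to the edge 12 contains a time $t^*$ with $40\,r\,\pi_{12}(y(t^*))\le J(t)$.*

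**Proof** Suppose not, and take a sequence of counterexamples with $\varepsilon,\delta\to0$. We may assume that $\mathsf Z=(e_1,\dots,e_N)$ is fixed. Put $e_{N+1}:=12$. Rescale the $i$th counterexample by setting $y^i(s):=y(t+rs)/r$ and $u^i(s):=u(t+rs)$.

Along a subsequence, $y^i\to\gamma$ uniformly and $u^i\to\hat u$ weakly\* on $[0,1000]$. By (6) and (13),

$$
\dot\gamma=v(\hat u),\qquad \gamma\ge0,\qquad m(\gamma(0))=1,\qquad \gamma_1(0)\ge0.99,\qquad \sum_e\hat u_e\pi_e(\gamma)=0\ \text{ a.e.}
$$

The mass changes at a rate of at most $2\times10^{-5}$, so $m(\gamma)\ge0.98$ throughout.

*Step 1: $\gamma$ is a clearing path.* For a.e. $s$, $\hat u_e(s)>0$ implies that $\gamma(s)$ is supported on the endpoints of $e$. By continuity, $\gamma(s)$ is always supported on the endpoints of some edge. No two edges have the same pair of endpoints. So on each component of the open set of times at which two coordinates are positive, $\dot\gamma=v_e$ for the edge $e$ joining them. Each component whose closure avoids $0$ and $1000$ is a complete traversal of its edge, and has length at least $0.98$.

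At almost every time when only $\gamma_k$ is positive, $\dot\gamma_j=0$ for $j\ne k$ and $\hat u$ is supported on edges meeting $k$. If $e$ joins $k$ and $j$, then $\dot\gamma_j$ is a nonzero multiple of $\hat u_e$. This forces $\hat u=0$, which is impossible. These times thus form a null set. Since its complement has finitely many components, the set is finite.

*Step 2: $\gamma$ runs through $e_1,\dots,e_{N+1}$.* Let $\tau_1<\tau_2<\cdots$ be the times at which $\gamma$ has two equal positive coordinates. Since $\gamma_1(0)\ge0.99$ and 12 is the only edge leaving buffer 1, $\gamma(\tau_1)$ lies on the edge 12. For large $i$, $y^i(\tau_j)$ belongs to $C_e$ only for the edge $e$ on which $\gamma(\tau_j)$ lies.

Say that a point $y$ is *near $k$* if $y_k\ge0.8\,m(y)$. Let $s_j$ be the rescaled subdivision times with which $y^i$ follows $\mathsf ZW$, and let $k_j$ be the terminal buffer of $e_j$. Unless $e_j$ is the last edge of $\mathsf ZW$, the point $y^i(s_j)$ lies in the cones of two edges whose only common endpoint is $k_j$. It is therefore near $k_j$.

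We claim that, for $j\le N+1$ and large $i$, the point $\gamma(\tau_j)$ lies on $e_j$ and $s_{j-1}<\tau_j$, and that $\tau_j<s_j$ unless $e_j$ is the last edge. This holds for $j=1$, because $y^i$ is not near 2 on $[0,\tau_1]$.

Suppose it holds for some $j\le N$. Since $y^i(\tau_{j+1})\notin C_{e_j}$, we have $\tau_j<s_j<\tau_{j+1}$. On $[\tau_j,\tau_{j+1}]$, the path $y^i$ is near no buffer other than $k_j$. If $e_{j+1}$ is not the last edge, it follows that $s_{j+1}>\tau_{j+1}$. Then $y^i(\tau_{j+1})\in C_{e_{j+1}}$, so $\gamma(\tau_{j+1})$ lies on $e_{j+1}$. If $e_{j+1}$ is the last edge, then $j=N$, and $\gamma$ must leave buffer 1 along $12=e_{N+1}$. The claim is proved.

*Step 3: The conclusions hold for large $i$.* Let $\sigma_j$ be the time at which $\gamma$ completes $e_j$, and put $\sigma_0:=0$. Use the subdivision $t+r\sigma_j$, with $t':=t+r\sigma_N$. Note that $\sigma_N\le900.01$.

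We have $\pi_{e_j}(\gamma)\le0.01\,m(\gamma)$ on $[\sigma_{j-1},\sigma_j]$, and $\gamma(\sigma_N)=b\mathbf 1_1$. Uniform convergence gives the first and third assertions of (a). It also gives $y^i\in C_{12}$ on $[\sigma_N,\tau_{N+1}]$. If $W$ has further edges, then $y^i\in C_{12}$ on $[\tau_{N+1},s_{N+1}]$ by Step 2, and we keep the old subdivision from $s_{N+1}$ onwards. This proves (a).

On $[0,\sigma_N]$ we have $b\le m(\gamma)\le1$ and $\int m(\gamma)\ge(N-1)b^2>0.99N$. This proves (b).

Finally, consider the times in the first 100 traversals of the edge 12 at which $\gamma_1,\gamma_2\ge m(\gamma)/4$. They form a set of measure at least $50b>40$. On this set, for large $i$, $\pi_{12}(y^i)\le\pi_e(y^i)$ for every $e$. In the original variables, $\pi_{12}(y)\le\ell(u,y)$ on a set of measure at least $40r$, which gives (c).

This contradicts the choice of the sequence. $\square$

We now fix $\varepsilon:=\varepsilon_0$.

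For an infinite word $\omega$, let $K(\omega)$ be the set of processes in $\mathcal F$ for which $y$ follows $\omega$ from time $0$. For a finite word $w$, possibly empty, let $K(w)$ be the set for which $y$ follows $w$ and then the single edge 12. If $w$ is a prefix of $w'$, then $K(w')\subset K(w)$.

With $r_0:=m(y(0))=r_*+O(\delta)$, we have

$$
y_1(0)\ge0.99\,r_0,\qquad \pi_{12}(y(0))\le3\varepsilon r_0. \tag{14}
$$

Lemma 6.1 at $t=0$ therefore shows that the sets $K(w)$ are nonempty. They are closed under convergence of processes, because the cones are closed and the subdivision times converge along a diagonal subsequence. For every word $w$, finite or infinite, we can thus define

$$
V(w):=\min\{G(x):(x,u)\in K(w)\}.
$$

**Proposition 6.3** *Let $\omega$ be an infinite word and let $w$ consist of its first $n$ blocks, where $0\le n\le\infty$. Suppose that $(x,u)\in K(w)$ and $G(x)\le V(\omega)$. Then there are times $0=t_0<t_1<\cdots\le\frac18$, indexed by the finite $i\le n$, such that (13) holds at each $t_i$ with $r=r_i:=m(y(t_i))$, and the conclusions of Lemma 6.2 hold on each $[t_i,t_{i+1}]$ for the $(i+1)$th block.*

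*If $n$ is finite, $K(w)$ contains all processes in $\mathcal F$ whose trajectories are sufficiently close to $x$.*

**Proof** Apply Lemma 6.1 at $t=0$ with $W=\omega$. The resulting process lies in $K(\omega)$, so $G(x')\ge V(\omega)\ge G(x)$. By (12) and (14),

$$
J(0)\le1.05\,(3\varepsilon+3\varepsilon Q)r_0^2\le4\varepsilon Qr_0^2.
$$

Suppose that $t_0,\dots,t_i$ have been found, that $i<n$, and that $y$ follows the remaining edges from $t_i$. Lemma 6.2 provides $t_{i+1}$ and a time $t^*\in[t_i,t_{i+1}]$. Since $r_j\le b_+^jr_0$, we have

$$
t_{i+1}\le\frac{901\,r_0}{1-b_+}<\frac18.
$$

The numbers $\mu=m(y(t^*))$ and $d=\pi_{12}(y(t^*))$ satisfy

$$
\mu\le1.01\,r_i,\qquad \mu d\le0.101\,\varepsilon Qr_i^2. \tag{15}
$$

Apply Lemma 6.1 at $t^*$, taking for $W$ the rest of $\omega$. The new process lies in $K(\omega)$, so again $G(x')\ge G(x)$. By (12) and (15),

$$
J(t_{i+1})\le J(t^*)\le1.05\,(0.101+3\times1.01^2)\,\varepsilon Qr_i^2\le3.4\,\varepsilon Qr_i^2\le4\varepsilon Qr_{i+1}^2.
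$$

This completes the induction.

If $n$ is finite, then $y$ follows $w$ strictly on $[0,t_n]$, and $\pi_{12}(y(t_n))<m(y(t_n))/10$. These are finitely many strict inequalities on compact intervals. They persist for nearby trajectories. $\square$

**Proposition 6.4** *Let $w$ be a word of $n<\infty$ blocks. Put $c_*:=0$ if $T=[\frac14,\frac34]$, and $c_*:=-\frac18$ if $T=\{1\}$.*

(a): *Every minimizer of $G$ over $K(w)$ is a strong local minimizer of $G$ over $\mathcal F$.*

(b): *$V(w)\le V(\omega)\le V(w)+Cb_+^{2n}$ for every infinite word $\omega$ with prefix $w$.*

(c): *$V(w\mathsf Y\mathsf X^\infty)<V(w\mathsf X\mathsf Y^\infty)$.*

(d): *$V(\mathsf X^\infty)<c_*-q/2$ and $V(\mathsf Y^\infty)>c_*+q/2$.*

**Proof** (a), (b): A minimizer over $K(w)$ has $G(x)=V(w)\le V(\omega)$, so Proposition 6.3 applies. Its last assertion gives (a). Splicing at $t_n$ into the rest of $\omega$ gives $V(\omega)\le V(w)+Cr_n^2$, by (12). Since $r_n\le b_+^nr_0$, this proves (b).

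For the remaining parts we need a lower bound. Take a minimizer over $K(\omega)$, and suppose that all blocks of $\omega$ after the $i$th are $\mathsf Y$. By Proposition 6.3 and Lemma 6.2(b),

$$
J(t_i)\ge891\,\varepsilon\sum_{j\ge i}r_j^2\ge\frac{891\,\varepsilon r_i^2}{1-b_-^2}\ge2.9\,\varepsilon Qr_i^2, \tag{16}
$$

where we have used $1-b_-^2\le1.01(1-b^2)$.

(c): Let $(x,u)$ minimize $G$ over $K(w\mathsf X\mathsf Y^\infty)$, and let $t^*\in[t_n,t_{n+1}]$ be given by Lemma 6.2(c). By (16),

$$
J(t^*)\ge J(t_{n+1})\ge2.8\,\varepsilon Qr_n^2.
$$

Because $\mathsf X$ and $\mathsf Y$ share their first 100 loops, we may splice at $t^*$ into the rest of $w\mathsf Y\mathsf X^\infty$. Here $\kappa=1$. The resulting process lies in $K(w\mathsf Y\mathsf X^\infty)$, and (12) and (15) give

$$
G(x')-G(x)\le0.99\,\big[1.05\,(0.101+1.01^2)-2.8\big]\varepsilon Qr_n^2<0.
$$

(d): By (7), every process in $\mathcal F$ satisfies

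$$
G(x)\ge c_*-2q+J(0)-O(\delta).
$$

Equality holds up to $O(\delta)$ if $y=0$ on $[\frac14,1]$. By (16), $V(\mathsf Y^\infty)\ge c_*+0.9q-O(\delta)$. By (11) and (14), splicing at $t=0$ into $\mathsf X^\infty$ gives $V(\mathsf X^\infty)\le c_*-0.9q+O(\delta)$. The assertion follows for small $\delta$. $\square$

## 7 Proofs of Theorems 4.1 and 4.2

Fix $c$ with $|c-c_*|\le q/2$. Say that a finite word $w$ *brackets* $c$ if

$$
V(w\mathsf X^\infty)<c<V(w\mathsf Y^\infty).
$$

The empty word brackets $c$, by Proposition 6.4(d). Suppose that $w$ brackets $c$. If $c<V(w\mathsf X\mathsf Y^\infty)$, then $w\mathsf X$ brackets $c$. Otherwise Proposition 6.4(c) gives $V(w\mathsf Y\mathsf X^\infty)<c$, and $w\mathsf Y$ brackets $c$.

We obtain words $w_n$ of $n$ blocks, each a prefix of the next, all bracketing $c$. By Proposition 6.4(b),

$$
V(w_n)<c<V(w_n\mathsf Y^\infty)\quad\text{and}\quad V(w_n)\to c. \tag{17}
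$$

Let $(x_n,u_n)$ minimize $G$ over $K(w_n)$. These are strong local minimizers of $G$ over $\mathcal F$. A subsequence converges to some $(\bar x,\bar u)\in\mathcal F$ with $G(\bar x)=c$, and Proposition 3.1 applies to this limit.

**Proof of Theorem 4.2** Take $T=\{1\}$. The control $u^+$ was found in Sect. 5. By Lemma 5.1, inequality (4) fails for $u=u^0$ if $\lambda_0=0$ and the measures $\nu_1,\dots,\nu_4$ are not all zero. So (M) has no degenerate process, and (a) is proved.

The measure $\nu_5$ given by Proposition 3.1 is concentrated at $t=1$, and its mass serves as the cost multiplier for (M). By (a), this mass is positive. Thus $(\bar x,\bar u)$ is a normal extremal with cost $c$. By (17), $c$ is the limit of the costs of the local minimizers $(x_n,u_n)$. $\square$

**Proof of Theorem 4.1** Take $T=[\frac14,\frac34]$ and $c=0$. Replacing a control by $u^+$ on $[\frac34,1]$ preserves membership of $K(w_n)$ and the value of $G$. We may therefore assume that $u_n=u^+$ on that interval, and then $\bar u=u^+$ there too.

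(a): Since $G(\bar x)=0$, the limit process is admissible by (8), and degenerate by Proposition 3.1. By (8) and the choice of $u^+$, no constraint is active on $(\frac34,1]$. None is active at $t=0$. The multipliers are supported in $[0,\frac34]$, so $p=0$ on $(\frac34,1]$. The same multipliers therefore serve for every admissible process that agrees with $(\bar x,\bar u)$ on $[0,\frac34]$.

For $t\in(\frac34,1)$, only the first number in (2) is present. The reference equation for $\xi$ does not involve the state, so

$$
S^T(1,t)\nabla g_0(\bar x(1))=(\mathbf 1_1,0)+O(\delta).
$$

When $u$ is the vertex of $\Omega$ corresponding to the edge 12, the first number in (2) equals $-1-\theta+O(\delta)<0$. The first-order minimax condition fails.

(b): Let $\mathcal C_n$ be the set of trajectories of processes in $K(w_n)$ with $G\le0$. These sets are compact and decreasing. Since $0<V(w_n\mathsf Y^\infty)$, Proposition 6.3 applies to every member of $\mathcal C_n$. It shows that $\mathcal C_n$ is open in the set of admissible trajectories.

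By (17), $x_n$ belongs to $\mathcal C_n$. It does not belong to $\mathcal C_j$ for large $j$, since then $V(w_j)>G(x_n)$. Hence infinitely many of the disjoint sets $\mathcal C_n\setminus\mathcal C_{n+1}$ are nonempty. Each is compact and relatively open. A continuous cost attains its minimum over each nonempty one, at a strong local minimizer.

(c): Replace the level $0$ by $c_n:=V(w_n)$. For large $n$ we have $c_n>-0.03$, so by (8) the admissible processes are the members of $\mathcal F$ with $G\le c_n$. By Proposition 6.3, every admissible process sufficiently close to $(x_n,u_n)$ belongs to $K(w_n)$. It therefore minimizes $G$ over $K(w_n)$. By Proposition 6.4(a), and Proposition 3.1 applied to a constant sequence, it is degenerate. The process $(x_n,u_n)$ violates the minimax condition by the calculation in (a). Finally, $c_n\to0$. $\square$

**Comment:** Part (c) cannot hold for all levels near $0$. By Lemma 5.1, a degenerate process must touch the fifth constraint. So a level $c>-0.03$ with the property in (c) is a local minimum value of $G$ over $\mathcal F$, and a function on a separable metric space has only countably many such values. Parts (a) and (b), by contrast, hold throughout the open set.

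## Conclusions

The gap between the minimum principle and the first-order minimax condition is not confined to exceptional data. It occurs throughout a $C^1$-open set of control-affine problems with a simplex as control set. The generic validity of constraint qualifications at all feasible points, familiar from nonlinear and semi-infinite programming, therefore does not extend to state constrained optimal control. Nor can one assume, by appeal to genericity, that such a problem has finitely many local minimizers or that its extremal costs form a null set.

The degenerate processes in Theorem 4.1(a) are spurious solutions of the minimum principle. We do not assert that minimizers persistently lack normal multipliers; for minimizers, calmness arguments give such multipliers at almost every constraint level [5]. Our construction uses a corner of the state constraint set, and perturbations that preserve affine dependence on the control. Whether degeneracy can persist with a single smooth state constraint, or under perturbations that are nonlinear in the control, is not settled here.
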